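# Nearly Tight Query Bounds for Sequential Inference with and without Future Likelihood Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference algorithms for sequential latent-variable models often learn estimates of the future likelihood, hoping to stop variance from growing exponentially with the length $T$. We study how much these estimates can save. We assume that at each step the future likelihood is, up to scale, within a factor $\kappa$ of an unknown member of a known class. No mixing is assumed. For latent variables with $A$ values, we count the model queries needed to estimate the marginal likelihood to relative error $\varepsilon$.

One forward pass that learns nothing achieves this with $\tilde O(\kappa AT^2D/\varepsilon^2)$ queries, where $D$ is a combinatorial dimension of the class. For every finite class, learning removes $D$ from the leading term as $\varepsilon\to0$. For functions that are constant on $d$ known cells, an iterated filter uses $\tilde O(\kappa AT^2(d+1/\varepsilon^2))$ queries.

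We prove lower bounds for $\kappa\ge20$, $\varepsilon\le1/10$ and $T$ at least polylogarithmic in the other parameters. Up to logarithms, the first rate is optimal among one-pass algorithms for every class, when features may be mixtures, and the last is optimal among all algorithms. The results transfer to variational bounds with gap $O(\varepsilon^2)$.

## 1. Introduction

Training a latent-variable model for sequential data requires accurate estimates of its marginal likelihood and of the gradient of that likelihood. Importance sampling, which underlies the IWAE objective (Burda et al., 2016), typically has variance exponential in the sequence length. One remedy is to learn the *future likelihood*, the probability of the remaining observations given the past. Kim et al. (2020) do so in their VIFLE algorithm, and twisted particle filters use the same function.

However, it is not known what learning this function achieves, or what it must cost. Polynomial guarantees are available when a good approximation is supplied in advance (Sinclair & Jerrum, 1989; Golowich et al., 2026). In practice one is given only a class of candidate approximations, which we call *critics*. Finding a good critic seems to require the very inference that the critic was meant to make possible.

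In this paper, we show that this circularity can be broken at nearly optimal cost. We first give a particle filter that resamples so as to serve every critic in the class at once. It competes with the best critic without identifying it. We then feed its output back as future likelihood estimates and show that the variance falls further.

The table summarizes the query complexity of $\varepsilon$-accurate inference for $A$-valued latent variables, when some critic is accurate within a factor $\kappa$ at each step. Entries are in units of $\kappa AT^2$ and omit logarithms. The lower bounds require $\kappa\ge20$, $\varepsilon\le1/10$ and $D,d,\kappa,1/\varepsilon\le e^{c\sqrt T}$ for an absolute constant $c$. In the first two rows they use mixtures as features.

| Critic class | One pass | Any algorithm |
|---|---|---|
| Arbitrary, of dimension $D$ | $\Theta(D/\varepsilon^2)$ | $\Omega(\sqrt D+1/\varepsilon^2)$ |
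| Finite class $\mathcal G$ | $\Theta(D/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$ if $1/\varepsilon\ge D\sqrt{\log\lvert\mathcal G\rvert}$ |
| Seminorms of $d$ features | $\Theta(d/\varepsilon^2)$ | $\Theta(d)$ for constant $\varepsilon$ |
| Nonnegative combinations of $d$ critics | $\Theta(d/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$ if $1/\varepsilon\ge\kappa d$ |
| $d$ cells | $\Theta(d/\varepsilon^2)$ | $\Theta(d+1/\varepsilon^2)$ |

The algorithms in the last three rows run in polynomial time. For these classes, knowing the class already removes the exponential dependence on $T$, and learning gives no worst-case gain at constant accuracy, up to logarithms. For cells, its benefit is to turn the product of $d$ and $1/\varepsilon^2$ into their sum.

Section 2 sets up the problem. Section 3 presents the algorithms, and Section 4 states their guarantees and the lower bounds. Section 5 discusses earlier work, and Section 6 gives examples. Proofs are in the appendices.

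## 2. Preliminaries

### 2.1. State-space model

Fix observations $x=x_{1:T}$, a model $p_\theta$ and a proposal $q$. Both may depend on the whole history. We write $s=z_{1:t}$ for a prefix of latent variables, and $sz$ for its extension by $z$. The incremental weight is

$$w(z_{1:t})=\frac{p_\theta(x_t,z_t\mid x_{1:t-1},z_{1:t-1})}{q(z_t\mid z_{1:t-1})},$$

and $w_{1:t}$ is the product of the first $t$ weights. The future likelihood is defined by $\Gamma(s)=1$ for $|s|=T$ and

$$\Gamma(s)=\mathbb E_{z\sim q(\cdot\mid s)}[w(sz)\Gamma(sz)].\tag{1}$$

We assume that $\Gamma$ is finite and that $Z=p_\theta(x)=\Gamma(\emptyset)$ is positive. The posterior is $\pi(f)=\mathbb E_q[w_{1:T}f]/Z$. All functions and suprema are assumed measurable.

### 2.2. Model learning via variational inference

Our algorithms return weighted sequences $(s^i,W^i)$ with $W^i\ge0$. Put $\hat Z(f)=\sum_iW^if(s^i)$ and $\hat Z=\hat Z(1)$, and use the convention $0/0=0$. The output has **error at most $v$** if, for every $f$ with values in a Euclidean unit ball,

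$$\mathbb E\hat Z(f)=Z\pi(f),\qquad \mathbb E\|\hat Z(f)/Z-\pi(f)\|^2\le v.$$

An **$\varepsilon$-estimate** is a number that lies in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $3/4$. By Chebyshev's inequality, error $\varepsilon^2/4$ gives one. The next proposition connects these notions to variational learning.

**Proposition 1.** *Suppose an algorithm has error at most $v\le1/2$.*

1. *Let $\Delta=\log Z-\mathbb E_q\log w_{1:T}$ be finite. Let $\bar Z$ average $\lceil16\log((\Delta+\log\frac1v)/v)\rceil$ independent copies of $\hat Z$, and let $w_{1:T}$ be an independent importance weight. Then*
$$\log Z-4v\le\mathbb E\log\big((1-v)\bar Z+v\,w_{1:T}\big)\le\log Z.$$
2. *If $\|f\|\le b$, then $\hat Z(f)/\hat Z$ estimates $\pi(f)$ with mean squared error at most $4b^2v$. A sequence selected in proportion to its weight has a law within total variation $\sqrt v$ of $\pi$.*

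*Conversely, if $Y>0$, $\mathbb EY\le Z$ and $\mathbb E\log Y\ge\log Z-\varepsilon^2/16$ with $\varepsilon\le1/2$, then $Y$ is an $\varepsilon$-estimate.*

With a bounded score $f=\nabla_\theta\log p_\theta(x,z)$, Fisher's identity turns part 2 into a guarantee for $\nabla_\theta\log p_\theta(x)$. It needs no differentiability in $z$. The converse makes our lower bounds apply to Monte Carlo objectives such as IWAE and FIVO (Maddison et al., 2017).

## 3. Inference using a Class of Future Likelihoods

### 3.1. Critic class

A critic class $\mathcal G$ is a set of nonnegative functions on a space $\mathcal X$. Each prefix has an observable **feature** $\mu_s$, a finitely supported nonnegative measure on $\mathcal X$. We write $g(s)=g(\mu_s)=\int g\,d\mu_s$. Ordinary features are point masses. Mixtures arise when part of the state is marginalized, or when a critic is passed through the recursion (1).

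**Assumption 1.** For each $0\le t<T$ there are unknown $g_t\in\mathcal G$ and $c_t>0$ such that
$$c_tg_t(s)\le\Gamma(s)\le\kappa c_tg_t(s)\quad\text{whenever }|s|=t.$$

**Assumption 2.** For $|s|<T$, we have $\mathbb E_{z\sim q(\cdot\mid s)}[(w(sz)\Gamma(sz))^2]\le C\,\Gamma(s)^2$.

Assumption 2 concerns one step only. If $q$ is uniform on $A$ values, it always holds with $C=A$. Our upper bounds also allow continuous latent variables.

A **query** at $s$ returns $w(s)$ and $\mu_s$. Algorithms may sample from $q$ and query any prefix. Queries spent on learning are counted. An algorithm is **one-pass** if the lengths of its queries never decrease.

**Definition 1 (Dominance number).** *$D=D(\mathcal G)$ is the largest $m$ for which there are positive multiples $g_1,\dots,g_m$ of members of $\mathcal G$, and points $\xi_1,\dots,\xi_m$, such that*
$$g_j(\xi_j)>\sum_{i\ne j}g_i(\xi_j)\quad\text{for every }j.$$

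### 3.2. A filter without estimates

A **pass** starts with $N$ particles $(s_0^i,W_0^i)=(\emptyset,1/N)$. At step $t$ it chooses a strictly positive probability vector $\rho_t$, using anything seen so far. Independently for $k=1,\dots,N$, it draws $I\sim\rho_t$ and $z\sim q(\cdot\mid s_t^I)$, and sets

$$s_{t+1}^k=s_t^Iz,\qquad W_{t+1}^k=\frac{W_t^I\,w(s_t^Iz)}{N\rho_t^I}.$$

It returns the particles at time $T$ and uses $O(NT)$ queries. For the analysis, define

$$a_t^i=\frac{W_t^i\Gamma(s_t^i)}Z,\quad M_t=\sum_ia_t^i,\quad L_t=\sum_i\frac{(a_t^i)^2}{\rho_t^i},\quad V=\frac CN\sum_{t=0}^{T-1}\mathbb EL_t.$$

Let $M_t(f)=\sum_ia_t^i\,\pi(f\mid s_t^i)$. Let $\omega_t^i$ be the fraction of $\hat Z$ carried by the descendants of particle $i$ at time $t$. The history $\mathcal F_t$ includes $\rho_t$ and all earlier passes.

**Lemma 1.** *Under Assumption 2, for $\|f\|\le1$, the process $M_t(f)$ is a martingale from $\pi(f)$ to $\hat Z(f)/Z$, and*
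$$\mathbb E\big[\|M_{t+1}(f)-M_t(f)\|^2\mid\mathcal F_t\big]\le CL_t/N.$$
*Hence $\mathbb E\|M_t(f)-\pi(f)\|^2\le V$ for all $t$. Moreover, $\mathbb E[M_T\omega_t^i\mid\mathcal F_t]=a_t^i$.*

Dropping the time index, a critic $g$ recommends the resampling probabilities

$$b_g^i=\frac{W^ig(s^i)}{\sum_jW^jg(s^j)}.$$

We call $\rho$ an **$S$-cover** if $b_g^i\le S\rho^i$ for all $i$ and all $g\in\mathcal G$. The **covering filter** is one pass that uses an $S$-cover at every step.

**Lemma 2.** *For every population of $N$ particles:*

1. *The vector $\rho^i\propto1/N+\sup_gb_g^i$ is a $(2+4D\log N)$-cover.*
2. *For the class of all seminorms on $\mathbb R^d$, a $(2d+1)$-cover is computable in polynomially many arithmetic operations.*
3. *If $|\mathcal G|=d$, then $\rho^i\propto1/N+\sum_gb_g^i$ is a $(d+1)$-cover for all nonnegative combinations of $\mathcal G$.*

Part 2 includes linear critics $|\langle\psi,\xi\rangle|$ with signed coefficients of any size.

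### 3.3. Filters with future likelihood estimates

**Cells.** In the $d$-cell model, a prefix has a known label $c(s)\in[d]$ and a known scale $h(s)>0$. The critics are $g(s)=\psi_{c(s)}h(s)$ with $\psi\ge0$ arbitrary. The labels need not form a Markov chain.

The **iterated filter** keeps an estimate $\beta_t$ of the posterior law of the label at time $t$, initially zero. For a particle with label $j$ it uses

$$\rho_t^i\propto\frac1N+W_t^i\hat\Gamma_t(s_t^i),\qquad
\hat\Gamma_t(s)=\frac{(\beta_{t,j}+1/d)\,h(s)}{\sum_{k:\,c(s_t^k)=j}W_t^kh(s_t^k)}.\tag{2}$$

This is Bayes' rule: up to scale, the future likelihood is the ratio of the smoothing law to the filtering law. After a pass, the filter sets
$$\beta_{t,j}=\sum_{i:\,c(s_t^i)=j}\omega_t^i$$
for all $t$ and $j$. It runs $1+\lceil\log_2d\rceil$ passes and returns the last.

**General form.** For a finite class with $|\mathcal G|\ge2$, the **Hedge filter** keeps a distribution $\lambda_t$ on $\mathcal G$ for each $t$, initially uniform. Given an $S$-cover $\bar\rho_t$, it uses

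$$\rho_t\propto\bar\rho_t+\sum_g\lambda_t(g)\,b_g.$$

After each pass it updates

$$\lambda_t(g)\propto\lambda_t(g)\,e^{y_t(g)/(2S)},\qquad y_t(g)=\sum_i\omega_t^i\,\frac{b_g^i}{\rho_t^i}.\tag{3}$$

It returns the particles of all $R$ passes, with their weights divided by $R$.

### 3.4. Relationship with the VIFLE estimator

The full-replacement estimator of Kim et al. (2020) multiplies each score by $\log(M_t/M_{t-1})$, computed for independent particles. It therefore uses the martingale of Lemma 1, without resampling. There the future likelihood enters the gradient estimator, and the likelihood estimate remains that of IWAE. Here it decides which particles are extended, which controls the increments of the martingale itself.

## 4. Theoretical Analysis

Assumption 2 is in force in Theorems 1–3, and we write $\eta=\kappa CT/N$. Our first result says that not knowing the right critic costs only a factor $S$ in particles.

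**Theorem 1 (Without estimates).** *Under Assumption 1, the covering filter has error at most $e^{S\eta}-1$. It gives an $\varepsilon$-estimate with $\tilde O(\kappa CT^2D/\varepsilon^2)$ queries for any class with $D<\infty$, and with $O(\kappa CT^2d/\varepsilon^2)$ queries for seminorms on $\mathbb R^d$.*

*Without Assumption 1, it still satisfies*
$$\mathbb E\Big|\frac{\hat Z}Z-1\Big|\le\sqrt{\frac{CS}N}\;\sum_{t=0}^{T-1}\inf_{g\in\mathcal G}\sqrt{1+\chi^2(\pi_t\,\|\,\pi_t^g)}.\tag{4}$$
*Here $\pi_t$ is the posterior law of $z_{1:t}$, and $\pi_t^g\propto q(z_{1:t})\,w_{1:t}\,g(z_{1:t})$. The infimum is over critics for which $\pi_t^g$ can be normalized.*

The next theorem shows that learning removes the dimension from the error. The number of particles required is of the same order as Theorem 1 uses for constant accuracy.

**Theorem 2 (With estimates, cells).** *Suppose Assumption 1 holds in the $d$-cell model and $N\ge108\kappa CTd$. Then the iterated filter has error at most $18\eta$. It gives an $\varepsilon$-estimate with*
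$$O\big(\kappa CT^2(d+\varepsilon^{-2})\log 2d\big)\text{ queries.}$$

For more general classes, the dimension moves to a term of lower order in $1/\varepsilon$.

**Theorem 3 (With estimates, general form).** *Consider either of the following settings.*

- *(a) Assumption 1 holds for the finite class $\mathcal G$, the cover is that of Lemma 2(1), and $N\ge32\kappa CST$.*
- *(b) Assumption 1 holds for the nonnegative combinations of $\mathcal G$, where $|\mathcal G|=d$. The cover is that of Lemma 2(3), and $N\ge32\kappa^2CST$.*

*Then the Hedge filter has error at most*
$$\eta\Big(\frac{32}R+\frac{16S\log|\mathcal G|}{R^2}\Big).$$
*The number of queries it needs for an $\varepsilon$-estimate is $O(\kappa CT^2/\varepsilon^2)$, plus $\tilde O(\kappa CT^2D\sqrt{\log|\mathcal G|}/\varepsilon)$ in (a) or $\tilde O(\kappa^2CT^2d/\varepsilon)$ in (b).*

Finally, we give lower bounds. They allow randomization and unlimited computation.

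**Theorem 4 (Lower bounds).** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $q$ be uniform on $A\ge2$ values, and let $\kappa\ge20$, $\varepsilon\le1/10$ and $m\ge1$. Put $\Lambda=\log(m\kappa T/\varepsilon)$ and assume $T\ge c_2\Lambda^2$. Suppose an algorithm makes at most $Q$ queries and returns an $\varepsilon$-estimate for every model and feature map satisfying Assumption 1.*

- *(a) Suppose the algorithm is one-pass, and either $D(\mathcal G)\ge m$ or the setting is the $m$-cell model. Then*
$$Q\ge c_1\,\kappa AT^2\,\frac{m}{\varepsilon^2\Lambda^2}.$$
- *(b) Suppose $m=1$, or $D(\mathcal G)\ge3m^2$, or the setting is the $m$-cell model. Then, for an arbitrary algorithm,*
$$Q\ge c_1\,\kappa AT^2\,\frac{m+\varepsilon^{-2}}{\Lambda^4}.$$

Cell critics are both seminorms of $d$ features and nonnegative combinations of $d$ critics. The cell lower bounds therefore apply to those classes too. Setting $C=A$ in Theorems 1–3 gives the table in Section 1.

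## 5. Related Works

Several methods learn future likelihoods. They include VIFLE (Kim et al., 2020), the iterated auxiliary particle filter (Guarniero et al., 2017), controlled SMC (Heng et al., 2020) and SIXO (Lawson et al., 2022). Alternating between filtering and fitting comes from this literature, as does the density-ratio view behind (2). To our knowledge, these works do not bound the total cost of learning and inference polynomially under constant-factor misspecification.

A second line of work assumes that one approximate critic is given. Sinclair & Jerrum (1989) showed that polynomial-factor approximations suffice for counting and sampling, and Rohatgi et al. (2025) adapted their method to language models. Zhu & Lu (2026) analyze SMC under small Bellman error. Golowich et al. (2026) give a $\chi^2$ bound for a fixed critic, which (4) extends to the best critic in a class. Foster et al. (2025) do learn the critic efficiently, assuming that the soft value function is linear in known features.

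The closest algorithm to the covering filter is that of Bhattacharyya et al. (2026). They compress prefixes by Lewis weights to estimate total variation distances. Their analysis uses exact linear dynamics and retains $\tilde O(dT^2/\varepsilon^2)$ prefixes per step. Theorem 1 allows arbitrary dynamics and misspecification, with a population linear in $T$. Vatsa & Eiers (2026) give unbiased weighted-list estimators for grammars and automata, with a second-moment bound of similar form.

Our tools have known sources. The martingale decomposition is standard (Del Moral, 2004). Sensitivity sampling is due to Langberg & Schulman (2010), and the Lewis iteration to Cohen & Peng (2015). Reserving particles for strata appears in Chen (1992) and Huber & Kim (1996). The Hedge filter combines defensive mixtures (Hesterberg, 1995) with the algorithm of Freund & Schapire (1997), and Borsos et al. (2019) also learn sampling mixtures online. The dominance number is related to the star number of Hanneke & Yang (2015) and the connectivity threshold of Basu et al. (2025).

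## 6. Examples

We report no experiments. The two examples below illustrate the scope of Assumption 1.

### 6.1. Persistent regimes

Consider a recurrent model with a $d$-valued regime variable. Suppose that, given the current regime, the rest of the history changes the future likelihood by at most a factor $\kappa$. This is a cell model. The regimes may never mix, and their future likelihoods may differ by unknown exponential factors. Theorem 2 applies regardless.

### 6.2. A critic that is hard to evaluate

Let $p_0$ be an autoregressive model, and condition it on acceptance by a nondeterministic automaton with $d$ states. Suppose the laws of the future under $p_0$, given any two pasts of equal length, agree pointwise within a factor $\kappa_0$. Use the indicator vector of the reachable states as the feature. For a fixed past $s^*$ of length $t$, define

$$g_t(\xi)=\sum_up_0(u\mid s^*)\max_k\big(|\xi_k|\,\mathbf 1\{u\text{ is accepted from state }k\}\big).$$

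This is a seminorm, and Assumption 1 holds with $\kappa=\kappa_0^2$. Evaluating $g_t$ is #P-hard, but the covering filter never evaluates it. For uniform $p_0$, this recovers the known fact that accepted words can be approximately counted in polynomial time (Arenas et al., 2019).

## 7. Conclusion

We have compared sequential inference with and without future likelihood estimates, assuming that a known class contains a critic accurate within a factor $\kappa$. In the parameter range of Theorem 4, we determined the one-pass cost for every class and the unrestricted cost for cells, up to logarithms.

Several questions remain. For linear critics, our bounds do not match at intermediate accuracy. For a general class at constant accuracy, the unrestricted cost lies between $\sqrt D$ and $D$ in our units. We also treat one observed sequence at a time, so the benefit of sharing a critic across a dataset is not measured here.

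## A. Proof of Proposition 1

**Part 1.** The upper bound is Jensen's inequality. Let $X=\bar Z/Z$, an average of $k$ independent copies of $X_1=\hat Z/Z$. Since $X_1\ge0$ and $\mathbb EX_1^2\le2$, we have $\mathbb Ee^{-X_1/4}\le1-\frac14+\frac1{16}\le e^{-3/16}$. Hence $\Pr(X<1/2)\le e^{-k/16}$.

For $X\ge1/2$ we have $-\log X\le(1-X)+(1-X)^2$. Also $\mathbb E[(1-X)\mathbf 1_{X\ge1/2}]\le0$, because $\mathbb EX=1$. On the event $X<1/2$, keep only the term $v\,w_{1:T}$ and use independence. The gap is then at most

$$-\log(1-v)+v+e^{-k/16}\big(\log\tfrac1v+\Delta\big)\le4v.$$

**Part 2.** Put $\hat\pi(f)=\hat Z(f)/\hat Z$. Then

$$\hat\pi(f)-\pi(f)=\big(\hat Z(f)/Z-\pi(f)\big)+\hat\pi(f)\big(1-\hat Z/Z\big).\tag{5}$$

Each term has second moment at most $b^2v$. For an event $E$, unbiasedness gives $\mathbb E\hat\pi(E)-\pi(E)=\mathbb E[\hat\pi(E)(1-\hat Z/Z)]$, whose absolute value is at most $\sqrt v$. This holds whichever sequence is selected when $\hat Z=0$.

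**Converse.** For $X=Y/Z$, the nonnegative variable $X-1-\log X$ has mean at most $\varepsilon^2/16$. It is at least $\varepsilon^2/4$ when $|X-1|>\varepsilon$. Apply Markov's inequality. ∎

## B. Proof of Lemma 1

Write $\bar f(s)=\pi(f\mid s)$, taken to be zero when $\Gamma(s)=0$. Given $\mathcal F_t$, the vector $M_{t+1}(f)$ is an average of $N$ independent copies of

$$\frac{W_t^I\,w(s_t^Iz)\,\Gamma(s_t^Iz)\,\bar f(s_t^Iz)}{Z\rho_t^I}.$$

The function $\Gamma\bar f$ satisfies (1), so this variable has mean $M_t(f)$. By Assumption 2 its second moment is at most $CL_t$. Orthogonality of martingale increments gives the bound by $V$.

Inserting $\mathbf 1\{I=i\}$ and taking $f=1$ shows that the children of particle $i$ have expected total $a$-value $a_t^i$. Iterating to time $T$ proves the last claim. ∎

## C. Proof of Lemma 2

**Part 1.** Let $u_i=\sup_gb_g^i$. Fix $\lambda\in(0,1)$, and let $J=\{i:u_i>\lambda\}$. For $i\in J$, choose a positive multiple $g_i$ of a critic so that $B_{ij}=W^jg_i(s^j)$ satisfies $\sum_jB_{ij}=1$ and $B_{ii}>\lambda$.

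Select each element of $J$ independently with probability $\lambda/2$. Discard a selected $j$ if the sum of $B_{ij}$ over the other selected $i$ exceeds $\lambda$. By Markov's inequality, the expected number discarded is at most

$$\sum_{j\in J}\frac\lambda2\cdot\frac1\lambda\cdot\frac\lambda2\sum_{i\in J\setminus\{j\}}B_{ij}\le\frac{\lambda|J|}4.$$

So some outcome leaves a set $J'$ of size at least $\lambda|J|/4$. For $j\in J'$ we have $g_j(\mu_{s^j})>\sum_{i\in J'\setminus\{j\}}g_i(\mu_{s^j})$. The same inequality must hold at some atom of $\mu_{s^j}$. Thus $|J|\le4D/\lambda$, and

$$\sum_iu_i\le\int_0^1\min(N,4D/\lambda)\,d\lambda\le1+4D\log N.$$

Adding $1/N$ to each $u_i$ and normalizing proves the claim.

**Part 2.** Multiply each atom of each feature by its mass and by its particle's weight. Call the nonzero results $v_1,\dots,v_n$, and work in their span. If there are none, any $\rho$ is a cover. For $u\in(0,\infty)^n$, put

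$$H(u)=\sum_j\frac{v_jv_j^\top}{u_j},\qquad\tau_j(u)=\sqrt{v_j^\top H(u)^{-1}v_j}.$$

The map $\tau$ is monotone, and $\tau(cu)=\sqrt c\,\tau(u)$.

Let $u^0=\tau(\mathbf 1)$. Then $u^0\le\mathbf 1$ and $v_jv_j^\top\preceq(u_j^0)^2H(\mathbf 1)$. Therefore $H(\mathbf 1)\preceq H(u^0)\preceq nH(\mathbf 1)$, which gives $n^{-1/2}u^0\le\tau(u^0)\le u^0$. Each application of $\tau$ replaces the factor on the left by its square root. After $O(\log\log(n+2))$ iterations we obtain $u$ with $u/2\le\tau(u)\le u$.

For this $u$, we have $\sum_j\tau_j\le2\sum_j\tau_j^2/u_j\le2d$. Moreover,

$$v_i=\sum_j\frac{v_j^\top H(u)^{-1}v_i}{u_j}\,v_j,$$

and each coefficient has absolute value at most $\tau_i\tau_j/u_j\le\tau_i$. Hence $g(v_i)\le\tau_i\sum_jg(v_j)$ for every seminorm $g$. Sum the $\tau_i$ within each particle, add $1/N$, and normalize.

**Part 3.** The normalizing constant is at most $d+1$. The inequality $W^ig(s^i)\le S\rho^i\sum_jW^jg(s^j)$ is preserved under nonnegative combinations of critics. ∎

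## D. Proof of Theorem 1

Assumption 1 gives

$$a_t^i\le\kappa M_t\,b_{g_t}^i.\tag{6}$$

For an $S$-cover, this implies $L_t\le\kappa SM_t^2$. Lemma 1 then gives $\mathbb EM_t^2\le(1+\kappa CS/N)^t$. Summing over $t$,

$$V\le(1+\kappa CS/N)^T-1\le e^{S\eta}-1.\tag{7}$$

Taking $N\ge8\kappa CST/\varepsilon^2$ and applying Lemma 2 yields the query bounds.

For (4), let $\gamma_t(h)=\mathbb E_q[w_{1:t}h(z_{1:t})]$. Induction on $t$ shows that $\mathbb E\sum_iW_t^ih(s_t^i)=\gamma_t(h)$ for $h\ge0$. For any critic with finite divergence in (4), the cover property gives, almost surely,

$$L_t\le\frac S{Z^2}\Big(\sum_jW_t^jg(s_t^j)\Big)\Big(\sum_iW_t^i\frac{\Gamma(s_t^i)^2}{g(s_t^i)}\Big).$$

By Cauchy–Schwarz,
$$\big(\mathbb E\sqrt{L_t}\big)^2\le\frac{S\,\gamma_t(g)\,\gamma_t(\Gamma^2/g)}{Z^2}=S\big(1+\chi^2(\pi_t\|\pi_t^g)\big).$$
Lemma 1 gives $\mathbb E|M_{t+1}-M_t|\le\sqrt{C/N}\,\mathbb E\sqrt{L_t}$. Sum over $t$. ∎

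## E. Proof of Theorem 2

Number the passes from zero, and let $V_r$ be the value of $V$ in pass $r$, with expectations taken over all passes. We show that $V_r$ contracts.

Fix a pass and a time $t$. Let $\hat\alpha_j$ be the sum of $a_t^i$ over particles with label $j$. For such a particle, Assumption 1 gives

$$a_t^i\le\kappa\hat\alpha_j\,\frac{W_t^ih(s_t^i)}{\sum_{k:\,c(s_t^k)=j}W_t^kh(s_t^k)}.$$

The normalizing constant in (2) is at most $3$. Therefore

$$L_t\le3\kappa\sum_j\frac{\hat\alpha_j^2}{\beta_{t,j}+1/d}.\tag{8}$$

In particular, $L_t\le3\kappa dM_t^2$. Since $\eta d\le1/108$, the argument for (7) shows that $V_r\le e^{3d\eta}-1\le4d\eta$ for every $r$.

Next, use $\hat\alpha_j^2\le2\beta_{t,j}^2+2(\hat\alpha_j-\beta_{t,j})^2$ and $\sum_j\beta_{t,j}\le1$ in (8):

$$L_t\le6\kappa\big(1+d\,\|\hat\alpha-\beta_t\|^2\big).$$

Let $f$ be the standard basis vector indexed by the label at time $t$. Then $\|f\|=1$ and $\hat\alpha=M_t(f)$, so $\mathbb E\|\hat\alpha-\pi(f)\|^2\le V_r$ by Lemma 1. This bounds the errors of all $d$ cells together, with no factor $d$.

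For $r\ge1$, the vector $\beta_t$ is the estimate $\hat\pi(f)$ from the previous pass. By (5), $\mathbb E\|\beta_t-\pi(f)\|^2\le4V_{r-1}$. Summing over $t$,

$$V_r\le6\eta\,(1+2dV_r+8dV_{r-1})\le6\eta+\tfrac19V_r+\tfrac49V_{r-1}.$$

As $V_r$ is finite, $V_r\le\frac{27}4\eta+\frac12V_{r-1}$. Hence $V_r\le\frac{27}2\eta+2^{-r}\cdot4d\eta$, which is at most $18\eta$ for $r=\lceil\log_2d\rceil$. Taking $N=\lceil108\kappa CT(d+\varepsilon^{-2})\rceil$ gives error at most $\varepsilon^2/6$. ∎

## F. Proof of Theorem 3

We have $2\rho_t\ge\bar\rho_t+\sum_g\lambda_t(g)b_g$. So $\rho_t$ is a $2S$-cover, and every $V_r$ is finite by (7). The same inequality shows that
$$0\le y_t(g)\le2S,\qquad\sum_g\lambda_t(g)y_t(g)\le2.$$

Since $e^u\le1+2u$ on $[0,1]$, each update (3) multiplies the total unnormalized weight by at most $e^{2/S}$. Comparing one critic's weight with the total gives, on every sample path,

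$$\sum_{r=1}^Ry_{r,t}(g)\le4R+2S\log|\mathcal G|\qquad\text{for all }g,t.\tag{9}$$

Within a pass, put $U_g=\sum_ia_t^ib_g^i/\rho_t^i$. By Lemma 1, $U_g=\mathbb E[M_Ty_t(g)\mid\mathcal F_t]$.

**Case (a).** By (6), $\mathbb EL_t\le\kappa\,\mathbb E[M_tM_Ty_t(g_t)]$. Let $M=\max(M_t,M_T)$. If $M\le2$, then $M_tM_T\le4$. Otherwise $M_tM_T\le4(M-1)^2$. Lemma 1 gives $\mathbb E(M-1)^2\le2V_r$, so

$$\mathbb EL_t\le4\kappa\,\mathbb Ey_t(g_t)+16\kappa SV_r.\tag{10}$$

In this case let $\alpha_t$ be the unit mass at $g_t$.

**Case (b).** Write $c_tg_t=\sum_g\psi_gg$ with $\psi\ge0$. Let $f$ have coordinates $f_g=\psi_gg(z_{1:t})/\Gamma(z_{1:t})$. They are nonnegative and sum to at most one. Put $\alpha_t=\pi(f)$, which is the same in every pass, and $\hat\alpha=M_t(f)$.

Assumption 1 gives $a_t^i\le\kappa\sum_g\hat\alpha_gb_g^i$, so $L_t\le\kappa\langle\hat\alpha,U\rangle$. The chosen cover satisfies $\sum_gb_g^i\le2S\rho_t^i$. By Jensen's inequality,

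$$\|U\|^2\le\sum_g\sum_ib_g^i\,(a_t^i/\rho_t^i)^2\le2SL_t.$$

Therefore

$$L_t\le\kappa\langle\alpha_t,U\rangle+\tfrac12L_t+\kappa^2S\,\|\hat\alpha-\alpha_t\|^2.$$

Lemma 1 bounds the mean of the last squared norm by $V_r$. Since $M_T\le2(M_T-1)^2$ when $M_T>2$, we also have $\mathbb EU_g\le2\,\mathbb Ey_t(g)+4SV_r$. It follows that

$$\mathbb EL_t\le4\kappa\,\mathbb E\langle\alpha_t,y_t\rangle+10\kappa^2SV_r.\tag{11}$$

**Conclusion.** Sum (10) or (11) over $t$ and multiply by $C/N$. By the condition on $N$, the terms containing $V_r$ contribute at most $V_r/2$. Thus

$$V_r\le\frac{8\kappa C}N\sum_t\mathbb E\langle\alpha_t,y_{r,t}\rangle.$$

By (9), $\sum_rV_r\le\eta\,(32R+16S\log|\mathcal G|)$. Each pass is unbiased given the earlier ones, so their errors are orthogonal. Dividing by $R^2$ proves the error bound.

For the query bounds, take $N=\tilde O(\kappa CDT)$ in (a) and $N=O(\kappa^2CdT)$ in (b). Since $\eta S\le1$, it suffices to take $R=O(\eta/\varepsilon^2+\sqrt{\log|\mathcal G|}/\varepsilon)$. The cost is $O(NTR)$, and $NT\eta=\kappa CT^2$. ∎

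## G. Proof of Theorem 4

We specify models by their weights. Multiplying all weights by a small known constant turns them into emission probabilities and changes nothing below. Unspecified weights equal one. Steps left over at the end have $\Gamma=1$ and receive a constant feature on which some critic is positive.

### G.1. Two building blocks

A **selector** occupies $\ell_0=\max(1,\lceil\log_Am\rceil)$ steps. It maps its word to an index $j\in[m]$ by a fixed surjection. If $n_j$ words map to $j$, its last weight is $A^{\ell_0}/(mn_j)$. Each index thus receives total mass $1/m$.

Put $K=\kappa A/5\ge4A$. A **table of bias $\delta\in[0,1/3]$** occupies
$$\ell_1=1+\lceil\log_A(100m\kappa^2T^3/\varepsilon^2)\rceil$$
steps. Independently for each word of length $\ell_1-1$, at most one next letter is marked. Each letter is the marked one with probability $\vartheta_\delta=(1+2\delta)/K$. Note that $A\vartheta_\delta\le1/2$. The last weight is $(1+K)/2$ at a marked letter and $1/2$ otherwise.

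**Lemma 3.** *Tables have the following properties.*

1. *The average of the last weight over the completions of any proper prefix of the table's word lies in $[1/2,\kappa/8]$.*
2. *Let $X$ be the average of the last weight over all words. For any collection of at most $mT$ tables, with probability at least $0.99$ all satisfy $|X/(1+\delta)-1|\le\varepsilon/T$. On this event, a product of at most $T$ such ratios lies in $[1-\varepsilon,1+2\varepsilon]$.*
3. *Given any history, the KL divergence of the answer to a table query under bias $0$ from that under bias $\delta$ is at most $128\delta^2/K$.*

*Proof.* The average over the last letter is $1/2$ or $(1+\kappa/5)/2\le\kappa/8$. This proves part 1.

The variable $X$ has mean $1+\delta$ and variance at most $\kappa^2A^{1-\ell_1}$. Chebyshev's inequality and a union bound prove part 2.

For part 3, the answer is determined unless the query concerns a new last letter for which no marked sibling has been found. If $k<A$ siblings are known to be unmarked, this letter is marked with probability $u_\delta=\vartheta_\delta/(1-k\vartheta_\delta)$. We have $1/K\le u_\delta\le1/2$ and $0\le u_\delta-u_0\le8\delta/K$. The divergence is at most
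$$\frac{(u_\delta-u_0)^2}{u_\delta(1-u_\delta)}\le\frac{128\delta^2}K.\qquad∎$$

In our constructions, the future likelihood at the end of a selector depends only on the selected index. Inside the selector, it is a known nonnegative combination of these $m$ values. We use the same combination of their features, which preserves Assumption 1. In the cell model, we instead give each partial word its own cell. There are at most $A^{\ell_0-1}\le m$ partial words of each length.

**Reduction to testing.** Consider two laws $P_0,P_1$ on models, and a threshold $Z_0$ known to the tester. Suppose that, with probability at least $0.99$, Assumption 1 holds and

$$Z\le(1+2\varepsilon)Z_0\ \text{ under }P_0,\qquad Z\ge(1-\varepsilon)(1+8\varepsilon)Z_0\ \text{ under }P_1.\tag{12}$$

For $\varepsilon\le1/10$ we have $(1+\varepsilon)(1+2\varepsilon)<(1-\varepsilon)^2(1+8\varepsilon)$. An $\varepsilon$-estimate therefore identifies the law with probability at least $0.74$ in each case. By Pinsker's inequality, the KL divergence between the two laws of the tester's observations is at least $0.4$.

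Set $n=\lfloor T/(\ell_0+\ell_1+1)\rfloor$. For $c_2$ large enough, $n=\Omega(T/\Lambda)$ and $n\ge\max(8,6\log(m+1))$.

### G.2. One-pass algorithms

Take $g_i$ and $\xi_j$ from Definition 1. Let $\nu_j$ be the mass $1/g_j(\xi_j)$ at $\xi_j$, and put $B_{ij}=g_i(\nu_j)$. For cells, let $B$ be the identity. The diagonal of $B$ is one, and each column has off-diagonal sum below one. Hence the set $I$ of rows whose sum $\sigma_i$ is at most $3$ has size at least $m/2$.

Draw $i_1,\dots,i_n$ independently and uniformly from $I$. The model has $n$ blocks. Block $b$ consists of:

- a selector, which chooses $j$;
- a table indexed by $(b,j)$, independent of the other tables;
- one final step with weight $B_{i_bj}$.

Between the selector and the final step, the feature is $\nu_j$, or the label $j$ for cells. The future likelihood there is the product of $B_{i_bj}$, a factor depending only on the time, and the conditional mean of the table if it is unfinished. By Lemma 3(1), Assumption 1 holds. The features do not depend on the tables or on the $i_b$. Moreover,

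$$Z=\prod_{b=1}^n\frac1m\sum_jB_{i_bj}X_{b,j}.$$

Under $P_0$, all biases are zero. Under $P_1$, the tables $(b,i_b)$ have bias $\delta=24\varepsilon/n\le1/3$. Give the tester the query transcript and the $i_b$, and put $Z_0=\prod_b(\sigma_{i_b}/m)$. Since $(1+\delta/3)^n\ge1+8\varepsilon$, Lemma 3(2) gives (12).

Under $P_0$, only the final step of block $b$ depends on $i_b$. A one-pass algorithm makes all its queries to the tables of that block before querying this step. Those queries are therefore independent of $i_b$. The expected total number of queries to the tables $(b,i_b)$ is at most $2Q/m$. The chain rule for KL divergence and Lemma 3(3) give

$$0.4\le\frac{2Q}m\cdot\frac{128\delta^2}K.$$

Thus $Q=\Omega(mKn^2/\varepsilon^2)$, proving (a).

For $m=1$, this argument does not use the one-pass restriction. It therefore also proves the $\varepsilon^{-2}$ term of (b), and all of (b) when $m=1$.

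### G.3. Arbitrary algorithms

Now use a single selector to choose a chain $j\in[m]$. Chain $j$ consists of its own $n$ independent tables, so

$$Z=\frac1m\sum_j\prod_{b=1}^nX_{b,j}.$$

Under $P_0$, all biases are zero. Under $P_i$, for $i\in[m]$, the tables of chain $i$ have the bias $\delta$ defined by $(1+\delta)^n=m+1$. Then $\delta\le2\log(m+1)/n\le1/3$. On the event in Lemma 3(2), we have $Z\le1+2\varepsilon$ under $P_0$ and $Z\ge2(1-\varepsilon)$ under $P_i$. So (12) holds with $Z_0=1$.

In the cell model, label each prefix after the selector by its chain. Assumption 1 follows from Lemma 3(1).

For a general class, form the matrix $B$ of Section G.2 with size $3m^2$. Each column has at most $m-1$ off-diagonal entries above $1/m$. The graph of these entries has average degree at most $2(m-1)$. By Turán's theorem, it has an independent set of size at least $3m^2/(2m-1)\ge m+1$. Relabel $m+1$ of its elements as $0,\dots,m$, so that $B_{ij}\le1/m$ for $i\ne j$.

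Consider a prefix in chain $j$ whose next step lies in a table that is followed by $k$ further tables. Put $r=(1+\delta)^k-1\le m$, and assign the feature

$$\mu=\sum_{l=0}^m\nu_l+r\nu_j.$$

This feature is the same under all the laws. Under $P_i$, including $i=0$, let $F=1+r\mathbf 1\{j=i\}$. Then $F\le g_i(\mu)\le3F$. On the event in Lemma 3(2),

$$\tfrac12(1-\varepsilon)F\le\Gamma\le\tfrac\kappa8(1+2\varepsilon)F.$$

The ratio $\Gamma/g_i(\mu)$ thus varies by a factor of at most $3\cdot\frac\kappa4\cdot\frac{1.2}{0.9}=\kappa$. Assumption 1 holds.

Finally, let $Q_i$ count the queries to chain $i$. Testing $P_0$ against $P_i$ requires

$$0.4\le\mathbb E_0[Q_i]\cdot\frac{128\delta^2}K.$$

Summing over $i$ gives $Q=\Omega\big(mKn^2/\log^2(m+1)\big)=\Omega(\kappa AT^2m/\Lambda^4)$. Together with the $\varepsilon^{-2}$ term from Section G.2, this proves (b). ∎
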